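\documentclass[12pt]{article}
\usepackage[hmargin=2cm, vmargin={3cm,3cm}, a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate,parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Advantage of Mismatched Training Distributions,\\ Directly from One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An efficient learner can profit from training on a distribution other than the one on which it is tested. P\'erez-Guijarro showed that, if one-way functions exist, some concept class is learnable from a mismatched training distribution but not from the matched one. His proofs rest on the construction of pseudorandom functions from arbitrary one-way functions, which carries nearly all of the difficulty. We give a short proof that starts from the definition of a one-way function and needs neither pseudorandom generators nor pseudorandom functions. It takes a table of random labels and compresses it one bit at a time, keeping the error of the learner large. The only cryptographic tool is the Goldreich--Levin lemma, whose proof is included.
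\end{abstract}

\section{Introduction}

A mismatch between training and test data is usually treated as a defect, but it can also help. This has been observed for particular learning methods \cite{gonzalez,canatar}, and its computational side is studied in \cite{medvedev} under the name of positive distribution shift. P\'erez-Guijarro \cite{perez} proved that, if one-way functions exist, a mismatch can be indispensable for \emph{every} polynomial-time learner.

His paper contains two proofs. One passes through the classes $\mathsf{P/poly}$ and $\mathsf{HeurBPP/samp}$ and stores advice in the probabilities of the training distribution. The other, which is shorter, writes the key of a pseudorandom function into a few of its values. Both take the hardness of learning from two imported theorems: one-way functions yield pseudorandom generators \cite{hill}, and these yield pseudorandom functions \cite{ggm}. The first import is by far the hardest part of either proof. Its simplest version known to us, by Mazor and Pass \cite{mazor}, focuses on non-uniform security. On top of the Goldreich--Levin lemma \cite{gl}, it has to count unpredictable bits, align many independent copies of the function, and extract randomness across the copies.

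Here we show that this machinery is not needed. A generator must work on almost all seeds and against all observers. We only have to defeat one learner at a time, so we can \emph{choose} each seed by trying it on that learner. It is then enough that an inverse-polynomial fraction of the seeds be good, and the pigeonhole principle supplies such a fraction. The resulting proof assumes only security against uniform algorithms, and takes nothing for granted beyond the inequalities of Chebyshev and Hoeffding.

Several ingredients are borrowed. Revealing a key through a few labels, and diagonalizing over learners, come from \cite{perez}. Restricting a one-way function to a set where it is nearly regular, and hashing both its input and its output, is due in this form to Liu and Pass \cite{liupass}, building on \cite{hill,yu}. Our tree is that of \cite{ggm}, used from the leaves upward as by Korten \cite{korten}. Running a learner on random labels, with the roles of concepts and examples exchanged, follows \cite{daniely,vadhan}. What we add is the greedy choice of seeds, linked by public masks, which lets these pieces work together without a pseudorandom generator. We are not aware of an earlier argument of this kind.

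Section~\ref{sec:notation} fixes the model and states the Goldreich--Levin lemma. Section~\ref{sec:main} proves the theorem and then discusses its variant for efficiently samplable distributions. Section~\ref{sec:conclusions} concludes.

\section{Notation and Definitions}\label{sec:notation}

An algorithm is \emph{efficient} if it is uniform, possibly randomized, and runs in polynomial time on all inputs. A concept class is a sequence $\mathcal{C}=\{\mathcal{C}_n\}$ of sets of functions $\bits^n\to\bits$. Training and test distributions are sequences $D^T=\{D^T_n\}$ and $D^E=\{D^E_n\}$ of distributions on $\bits^n$. A \emph{learner} is a pair $(\mathcal{A},p)$, where $\mathcal{A}$ is an efficient algorithm with one output bit and $p$ is an integer-valued polynomial giving the sample size.

\begin{definition}[\cite{perez}]\label{def:learn}
We call $D^T$ sufficiently informative, and write $D^T\in\mathscr{D}(\mathcal{C},D^E)$, if some learner $(\mathcal{A},p)$ satisfies
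\begin{equation}\label{eq:learn}
  \Prob\left(\mathcal{A}(x,\mathcal{T}^{c}_{p(n,m)},1^m)\neq c(x)\right)\le \frac1m
\end{equation}
for all $n,m\in\mathbb{N}$ and $c\in\mathcal{C}_n$. Here $x\sim D^E_n$, and $\mathcal{T}^c_t$ consists of $t$ independent examples $(x',c(x'))$ with $x'\sim D^T_n$.
\end{definition}

\begin{definition}
A polynomial-time function $f$ is one-way if every efficient algorithm, given $1^k$ and $f(w)$ for a uniform $w\in\bits^k$, finds a preimage of $f(w)$ with probability $k^{-\omega(1)}$.
\end{definition}

By padding, we assume that $f$ maps $\bits^k$ to $\bits^\ell$ for a polynomial $\ell=\ell(k)\ge k$. Preimages are taken in $\bits^k$, and linear algebra is over $\mathbb{F}_2$. A \emph{test} is a randomized circuit with one output bit. Expectations involving a test include its coins.

We use the Goldreich--Levin lemma in the following known many-bit form (compare \cite{hsiao,hirahara}). The textbook proof is reproduced in Appendix~\ref{app:gl}.

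\begin{lemma}[Goldreich--Levin]\label{lem:gl}
There is an efficient algorithm $\mathcal{R}$ with the following property. Let a test $T$ and a string $s\in\bits^\nu$ have any joint distribution. Let $M\in\bits^{b\times\nu}$ and $u\in\bits^b$ be uniform and independent of each other and of $(T,s)$, and let $q\ge\max\{8,b,\nu\}$ be an integer. If
\[
  \E\,T(M,u)-\E\,T(M,Ms)\ge 1/q,
\]
then $\mathcal{R}(T,1^q)$ outputs $s$ with probability at least $2^{-b}q^{-8}$.
\end{lemma}

\section{The Advantage of a Mismatched Training Distribution}\label{sec:main}

Our goal is the main theorem of \cite{perez}.

\begin{theorem}\label{thm:main}
Assume that one-way functions exist. Then some concept class $\mathcal{C}$ and test distribution $D^E$ satisfy $\mathscr{D}(\mathcal{C},D^E)\neq\emptyset$ and $D^E\notin\mathscr{D}(\mathcal{C},D^E)$.
\end{theorem}

In our class a concept is a secret key, an example is a circuit, and the label is the value of the circuit on the key:
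\begin{equation}\label{eq:class}
  \mathcal{C}_n=\{c_w : w\in\bits^n\},\qquad c_w(x)=x(w).
\end{equation}
The unit vector $x=e_i$ stands for the circuit $w\mapsto w_i$. General circuits are written in any standard padded encoding that begins with $11$, and all remaining strings stand for the constant $0$. Keys shorter than $n$ are padded with zeros.

Training on unit vectors reveals the key, so the task is to find a hard test distribution. Lemma~\ref{lem:step} compresses $k+1$ bits into $k$ bits while nearly preserving the acceptance probability of a given test. Lemma~\ref{lem:hard} repeats this step, with the test ``the learner errs''.

Fix a one-way function $f$. For $a\in\{0,\dots,k\}$ and $b=k+1-a$, a \emph{decoder of type $a$} is a triple $g=(A,B,v)$ with $A\in\bits^{a\times\ell}$, $B\in\bits^{b\times k}$ and $v\in\bits^{k+1}$. It maps $k$ bits to $k+1$ bits by
\[
  g(w)=(Af(w),\,Bw)\oplus v .
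\]
We write $G$ for a uniformly random decoder of type $a$. Given $w\in\bits^k$ and $z\in\bits^{k+1}$, we write $G_{w\to z}$ for the decoder with uniform $A,B$ and $v=(Af(w),Bw)\oplus z$. It maps $w$ to $z$.

\begin{lemma}\label{lem:step}
There are efficient algorithms $\mathsf{Compress}$ and $\mathsf{Invert}$, both given $1^k$, $1^q$, a type $a$, a test $T$ and a string $z\in\bits^{k+1}$, as follows. $\mathsf{Compress}$ always returns a key $w\in\bits^k$ and a decoder $g$ of type $a$ with $g(w)=z$. For all $k$ and $q\ge 8\ell$ there is a type $a$ such that, for every $T$ and $z$, at least one of the following holds:
\begin{enumerate}[$(i)$]
  \item The returned decoder satisfies $\E\,T(g)\ge\E\,T(G)-6/q$, on average over the coins of $\mathsf{Compress}$.
  \item $\mathsf{Invert}$, given also the image under $f$ of a uniform $k$-bit string, finds a preimage with probability at least $q^{-19}$.
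\end{enumerate}
\end{lemma}

\begin{proof}
$\mathsf{Compress}$ draws $q^3$ independent candidates $(w,G_{w\to z})$ with $w$ uniform in $\bits^k$. It runs $T$ on each candidate decoder $q^3$ times and returns the candidate accepted most often.

By the pigeonhole principle, there is an $r\in\{0,\dots,k\}$ for which
\[
  S=\{w: 2^r\le |f^{-1}(f(w))|<2^{r+1}\}
\]
has density at least $1/(k+1)\ge 2/q$ in $\bits^k$. Take $a=\max\{0,\lfloor k-r-9\log_2 q\rfloor\}$, so that $2^b\le 2^{r+2}q^9$. Let $w$ be uniform in $S$ and $y=f(w)$, and let $A$, $B$, $u\in\bits^a$ and $u'\in\bits^b$ be uniform and independent. Let $\mu_0,\mu_1,\mu_2$ be the values of $\E\,T(A,B,v)$ when $v\oplus z$ equals
\[
  (u,u'),\qquad (Ay,u'),\qquad (Ay,Bw),
\]
respectively. Thus $\mu_0=\E\,T(G)$ and $\mu_2=\E\,T(G_{w\to z})$.

First, $\mu_0-\mu_1<1/q$. This is trivial if $a=0$. If $a>0$ and the inequality failed, Lemma~\ref{lem:gl}, applied to the fixed test $(A,u)\mapsto T(A,B,(u,u')\oplus z)$, would guess $y$ with probability at least $2^{-a}q^{-8}$ without any information about it. But each value of $y$ has probability less than $2^{r+1}/|S|\le 2^{r-k}q\le 2^{-a}q^{-8}$.

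Suppose that also $\mu_1-\mu_2<1/q$, so that $\mu_2>\mu_0-2/q$. Call a decoder good if $T$ accepts it with probability at least $\mu_0-3/q$. Acceptance probabilities lie in $[0,1]$, so a candidate whose key is in $S$ is good with probability at least $1/q$. Hence each candidate is good with probability at least $q^{-2}$. By Hoeffding's inequality, except with probability $e^{-q}+2q^3e^{-2q}\le 1/q$, some candidate is good and all observed acceptance frequencies are accurate to within $1/q$. In that event $T$ accepts the returned decoder with probability at least $\mu_0-5/q$. This gives $(i)$.

Suppose instead that $\mu_1-\mu_2\ge 1/q$. On input $y$, let $\mathsf{Invert}$ run $\mathcal{R}$ on the test $(B,u')\mapsto T(A,B,(Ay,u')\oplus z)$. By Lemma~\ref{lem:gl}, it outputs $w$ itself with probability at least $2^{-b}q^{-8}$. Given $y$, the key $w$ is uniform among at least $2^r$ preimages and independent of this output. So the output is \emph{some} preimage with probability at least $2^{r-b}q^{-8}\ge q^{-17}/4$. Multiplying by the density of $S$ gives $(ii)$.
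\end{proof}

\begin{lemma}\label{lem:hard}
For every learner $(\mathcal{A},p)$ there are infinitely many $n$ with the following property: for some distribution $D_n$ and some $c\in\mathcal{C}_n$, condition \eqref{eq:learn} fails with $m=3$ and $D^T_n=D^E_n=D_n$.
\end{lemma}

\begin{proof}
Let $n=n(k)\ge k$ be a polynomial large enough to encode any circuit made of at most $k^2$ decoders. Put $t=p(n,3)$, let $d\ge1$ be least with $2^d\ge 20t$, and set $N=k2^d$ and $q=100N\ell$. Then $N$ and $q$ are polynomially bounded in $k$, and we take $k$ so large that $d\le k$. Use the type $a$ given by Lemma~\ref{lem:step}.

\emph{Compressing a table of labels.} Draw uniform labels $\lambda\in\bits^N$ and cut them into $2^d$ blocks of $k$ bits. A \emph{step} takes a string $z$, made of one block and one more bit, and replaces it by a new block $w$, recording a decoder $g$ with $g(w)=z$. Two blocks are merged into one in $k$ steps, by absorbing the bits of the second into the first one at a time. Merge all blocks in pairs along a complete binary tree, in a fixed order. This takes $L<N$ steps, records decoders $g_1,\dots,g_L$, and leaves a single block $w^*$.

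To recover $\lambda_i$ from $w^*$, it suffices to undo the $d$ merges above it, which uses $kd\le k^2$ decoders. Let $x_i\in\bits^n$ encode the circuit that does so. It is computed efficiently from $i$ and $g_1,\dots,g_L$ alone, and
\begin{equation}\label{eq:consistent}
  c_{w^*}(x_i)=\lambda_i\qquad (i=1,\dots,N).
\end{equation}

\emph{Choosing the steps.} The following experiment makes sense for any labels and any decoders, whether or not they arise from such a compression. Draw independent uniform indices $i_0,\dots,i_t\in\{1,\dots,N\}$, and accept if
\[
  \mathcal{A}\left(x_{i_0},\{(x_{i_h},\lambda_{i_h})\}_{h=1}^{t},1^3\right)\neq\lambda_{i_0}.
\]
Let $\Phi_j$ be its acceptance probability when $\lambda,g_1,\dots,g_j$ are fixed and the later decoders are independent and uniform. In $\Phi_0$ the circuits are independent of the labels, so $\lambda_{i_0}$ is independent of the learner's input unless $i_0\in\{i_1,\dots,i_t\}$. Hence $\E\,\Phi_0\ge\frac12(1-t/N)\ge 0.475$.

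Perform step $j$ by calling $\mathsf{Compress}$ with the test $T_j(g)$ that runs the experiment on $\lambda,g_1,\dots,g_{j-1},g$ and fresh uniform later decoders. This test accepts $G$ with probability $\Phi_{j-1}$ and accepts $g_j$ with probability $\Phi_j$. Let $\eta_j$ be the probability that alternative $(ii)$ of Lemma~\ref{lem:step} holds at this call. Then $\E\,\Phi_j\ge\E\,\Phi_{j-1}-6/q-\eta_j$, and therefore
\begin{equation}\label{eq:total}
  \E\,\Phi_L\ \ge\ 0.475-0.06-\sum_{j=1}^L\eta_j .
\end{equation}
The sum tends to $0$ because $f$ is one-way. Indeed, an efficient algorithm can guess $a$ and $j$, carry out the construction up to the $j$th call, and run $\mathsf{Invert}$ on its challenge with the arguments of that call. It succeeds with probability at least $q^{-19}\sum_j\eta_j/((k+1)L)$.

So, for all large $k$, some outcome of the construction has $\Phi_L>1/3$. Fix one, and let $D_n$ be the distribution of $x_i$ for uniform $i$. By \eqref{eq:consistent}, $\Phi_L$ is exactly the error of the learner on $c_{w^*}$ when it is trained and tested on $D_n$.
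\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are countably many learners. Assign to each in turn a new length $n$ from Lemma~\ref{lem:hard}, and let $D^E_n$ be the corresponding $D_n$. At all other lengths let $D^E_n$ be uniform. Then $D^E\notin\mathscr{D}(\mathcal{C},D^E)$.

Let $D^T_n$ be uniform on $\{e_1,\dots,e_n\}$. A training set of size $n^2m$ reveals every bit $w_i=c_w(e_i)$, except with probability at most $ne^{-nm}\le 1/m$. Knowing $w$, the learner evaluates $x(w)$. Thus $D^T\in\mathscr{D}(\mathcal{C},D^E)$.
\end{proof}

The training distribution just used is efficiently samplable, and it works for every test distribution. A second result of \cite{perez} asks, beyond Theorem~\ref{thm:main}, that the test distribution be efficiently samplable too. Our direct argument does not give this. For completeness, we note that the same class \eqref{eq:class} does, if pseudorandom functions are imported as in \cite{perez}. No values have to be overwritten, so the total variation estimate of that paper is not needed.

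\begin{theorem}[\cite{perez}]\label{thm:samplable}
In Theorem~\ref{thm:main}, both $D^E$ and a sufficiently informative $D^T$ can be taken efficiently samplable.
\end{theorem}

\begin{proof}
By \cite{hill,ggm}, there is a polynomial-time family $F_w:\bits^k\to\bits$, $w\in\bits^k$, such that efficient oracle algorithms distinguish $F_w$, for uniform $w$, from a random function only with advantage $k^{-\omega(1)}$. For a large enough increasing polynomial $n=n(k)$, let $D^E_n$ output the circuit $w\mapsto F_w(z)$ for a uniform $z\in\bits^k$. At other lengths let it be uniform, and keep $D^T$ as above. Oracle access to $F_w$ suffices to train and test a learner for $c_w$ on $D^E_n$. With a random function as the oracle, the learner errs with probability at least $\frac12(1-p(n,3)2^{-k})$. So its error cannot be at most $1/3$ for all $k$ and $w$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

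The advantage of a mismatched training distribution follows from one-way functions by the Goldreich--Levin lemma and a greedy compression of random labels. The concept class is circuit evaluation, and neither it nor the helpful training distribution depends on the one-way function. We leave open whether an equally direct argument can make the test distribution efficiently samplable.

\appendix

\section{Proof of Lemma \ref{lem:gl}}\label{app:gl}

The argument is Yao's next-bit predictor followed by Rackoff's decoding procedure; see \cite{goldreich}.

\begin{proof}
Put $\delta=q^{-2}$. Let $H_j$ consist of the first $j$ bits of $Ms$ and the last $b-j$ bits of $u$, and let $\pi_j=\E\,T(M,H_j)$. Write $\rho$ for row $j$ of $M$. Splitting according to whether $u_j=\langle\rho,s\rangle$ shows that
\[
  P(\rho):=u_j\oplus T(M,H_{j-1})
\]
equals $\langle\rho,s\rangle$ with probability $\frac12+\pi_{j-1}-\pi_j$. For uniform $j\in\{1,\dots,b\}$, this is on average at least $\frac12+\frac1{qb}\ge\frac12+\delta$. Now fix at random everything except $\rho$, namely $(T,s)$, $j$, $u$, the other rows, and the coins of $T$. With probability at least $\delta$, the resulting function $P$ is correct on at least a $(1+\delta)/2$ fraction of all $\rho$. Given $T$, algorithm $\mathcal{R}$ draws $j$, $u$, the other rows and the coins itself, and guesses the first $j-1$ bits of $Ms$. The guess is right with probability at least $2^{-b}$, and then $\mathcal{R}$ can evaluate $P$ everywhere.

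Choose $h$ with $2q^5<2^h\le4q^5$. The algorithm draws uniform $\rho_1,\dots,\rho_h\in\bits^\nu$ and guesses their inner products with $s$, correctly with probability $2^{-h}$. It then knows $\langle\rho_J,s\rangle$ for the $2^h-1$ sums $\rho_J$ over nonempty subsets $J\subseteq\{1,\dots,h\}$. These sums are uniform and pairwise independent. For each $i$, it estimates $s_i$ by the majority of the bits $P(\rho_J\oplus e_i)\oplus\langle\rho_J,s\rangle$. By Chebyshev's inequality, each estimate is wrong with probability at most $1/((2^h-1)\delta^2)\le1/(2q)$. Hence all $\nu$ estimates are right with probability at least $1/2$. Altogether, $\mathcal{R}$ outputs $s$ with probability at least
\[
  \delta\cdot2^{-b}\cdot2^{-h}\cdot\tfrac12\ \ge\ \frac{2^{-b}}{8q^7}\ \ge\ 2^{-b}q^{-8}. \qedhere
\]
\end{proof}

\end{document}
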